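\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[An elementary proof of the Abadie condition]{On an elementary proof of the Abadie condition in Banach spaces under relaxed constant rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bednarczuk, Le\'sniewski and Rutkowski that the relaxed constant rank condition implies the equality of the tangent and linearized cones for finite systems of equations and inequalities in Banach spaces. The proof consists of a dimension count and a minimization over a compact set, and it uses no inverse function, implicit function, rank or Ljusternik theorem.
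\end{abstract}

\maketitle

\section*{Introduction}

To pass from a local minimum to Lagrange multipliers, one usually shows that every direction allowed by the linearized constraints is tangent to the feasible set. We study this property, called the Abadie condition \cite{Abadie}, at a point $x_0$ of the set
\begin{equation}\label{set:F}
\F:=\{x\in E \mid h_i(x)=0,\ i\in I_0,\quad h_i(x)\le 0,\ i\in I\}.
\end{equation}
Here $E$ is a real Banach space, $I_0$ and $I$ are disjoint finite sets, possibly empty, and the functions $h_i:E\to\R$ are $C^1$ near $x_0$.

In finite dimensions, Janin \cite{Janin} derived the Abadie condition from his constant rank constraint qualification. Minchenko and Stakhovski introduced its relaxed form (RCRCQ, Definition \ref{def:rcrcq}) and reached the same conclusion, by the Ljusternik theorem in \cite[Theorem 1]{MS1} and by the rank theorem in \cite[Lemma 6]{MS2}.

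The result for Banach spaces is due to Bednarczuk, Le\'sniewski and Rutkowski \cite[Theorem 5.4]{BLR}. They split the space, apply a rank theorem to write the redundant constraints as functions of the independent ones, and solve the independent ones by the Ljusternik theorem.

The simplest earlier proof that we know of is by Ribeiro and Sachine \cite[Lemmas 2.1, 2.2 and Proposition 3.3]{RS}, for $C^2$ functions on $\R^n$. It obtains a normal form of the constraints from the inverse function theorem, and then a feasible arc from a second change of variables. Feasible arcs are also built from the rank theorem in the recent work \cite[Lemma 2.3]{AHRS}. Another finite-dimensional route goes through the cone-continuity property \cite{AMRS} and the theory of normal cones. Elementary minimization proofs of the multiplier rule, such as \cite{BP,McShane}, avoid the inverse function theorem, but they produce multipliers and not tangent directions.

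Our aim is to prove the full statement of \cite[Theorem 5.4]{BLR} from the definition of the derivative and the fact that a continuous function on a compact set has a minimum. Let $d$ be a linearized direction, and let $h$ collect the constraints which are to be kept equal to zero. There are two steps.
\begin{enumerate}
\item By constancy of the rank, one finite-dimensional ball $K$ centred at $d$ meets $\ker Dh(x)$ for all $x$ near $x_0$ (Lemma \ref{lemma:kernel}).
\item Minimizing $|h(x_0+sv)|-\eta s$ over $[0,t]\times K$, with a small $\eta>0$, shows that $h$ has a zero in $x_0+tK$ (Lemma \ref{lemma:zero}).
\end{enumerate}
All components of $h$ are treated together. We do not select independent constraints, prove functional dependence, or change coordinates. The argument also does not need $E$ to be complete, and it needs continuity of the derivatives only at $x_0$.

Both steps have antecedents. The first is a form of the familiar fact that kernels vary continuously when the rank is constant; the persistence of linearized directions at nearby points is also the idea behind \cite{AMRS}. The minimization in the second is borrowed from the theory of the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL}, see \cite[Chapter 3]{CLSW}. Our contribution is the observation that these two steps suffice. We prove both in full.

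Section \ref{section:preliminary} fixes the notation. Sections \ref{section:crc} and \ref{section:zeros} contain the two lemmas. The main result, Theorem \ref{theorem:main}, is proved in Section \ref{section:cones}, and Section \ref{section:multipliers} applies it to Lagrange multipliers.

\section{Preliminary facts}\label{section:preliminary}

From now on $E$ is any real normed space, $|\cdot|$ is the Euclidean norm of $\R^m$, and derivatives are Fr\'echet derivatives. Our standing assumption, which holds for $C^1$ functions, is the following.
\begin{equation}\tag{H}\label{H}
\text{Each $h_i$ is differentiable near $x_0$, and $Dh_i$ is continuous at $x_0$.}
\end{equation}

If $f$ is differentiable at $x_0$ and $v(t)\in E$ stays bounded as $t\downarrow 0$, then, by the definition of the derivative,
\begin{equation}\label{eq:expansion}
f(x_0+tv(t))=f(x_0)+t\,Df(x_0)v(t)+o(t).
\end{equation}
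We also recall that in a finite-dimensional normed space closed balls are compact and injective linear maps are bounded below.

\section{Constant rank condition}\label{section:crc}

Let $h=(h_1,\dots,h_m)$ satisfy \eqref{H}. We allow $m=0$, with $\R^0=\{0\}$. A vector $\lambda\in\R^m$ is orthogonal to the range $Dh(x)(E)$ exactly when $\sum_i\lambda_iDh_i(x)=0$. Hence
\[
\rank\{Dh_i(x),\ i=1,\dots,m\}=\dim Dh(x)(E).
\]

\begin{definition}
The map $h$ satisfies the \emph{constant rank condition} (CRC) at $x_0$ if this number is the same for all $x$ near $x_0$.
\end{definition}

\begin{lemma}\label{lemma:kernel}
Let $h$ satisfy \eqref{H} and CRC at $x_0$. Put $A:=Dh(x_0)$ and let $d\in\ker A$. Then there is a finite-dimensional subspace $Z\subset E$, on which $A$ is injective, such that the set
\[
K:=\{d+z\mid z\in Z,\ \|z\|\le 1\}
\]
meets $\ker Dh(x)$ for all $x$ in a neighbourhood $V$ of $x_0$.
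\end{lemma}

\begin{proof}
Let $k:=\dim A(E)$, and let $Z$ be spanned by $k$ vectors which $A$ maps to a basis of $A(E)$. Then $A$ is injective on $Z$, so there is $c>0$ with $|Az|\ge 2c\|z\|$ for $z\in Z$. By CRC, \eqref{H} and $Ad=0$, for all $x$ in some neighbourhood $V$ of $x_0$ we have
\[
\dim Dh(x)(E)=k,\qquad \|Dh(x)-A\|\le c,\qquad |Dh(x)d|\le c .
\]
Fix $x\in V$. Then $|Dh(x)z|\ge c\|z\|$ for $z\in Z$. Thus $Dh(x)(Z)$ has dimension $k$, and so it is all of $Dh(x)(E)$. Take $z\in Z$ with $Dh(x)z=-Dh(x)d$. Since $c\|z\|\le|Dh(x)d|\le c$, the vector $d+z$ lies in $K\cap\ker Dh(x)$.
\end{proof}

\section{Existence of zeros by minimization}\label{section:zeros}

The next lemma replaces both the rank theorem and the Ljusternik theorem.

\begin{lemma}\label{lemma:zero}
Let $V\subset E$ be open, $x_0\in V$, and let $h:V\to\R^m$ be differentiable with $h(x_0)=0$. Let $K\subset E$ be a compact convex set which meets $\ker Dh(x)$ for every $x\in V$. If $t>0$ and $x_0+[0,t]K\subset V$, then $h(x_0+tv)=0$ for some $v\in K$.
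\end{lemma}

\begin{proof}
Suppose not. By compactness, there is $\eta>0$ with $|h(x_0+tv)|>\eta t$ for all $v\in K$. Let $(s,v)$ minimize the continuous function
\[
\varphi(s,v):=|h(x_0+sv)|-\eta s
\]
on $[0,t]\times K$. Since $\varphi(0,\cdot)=0$ and $\varphi(t,\cdot)>0$, we have $s<t$.

Put $x:=x_0+sv$ and take $w\in K\cap\ker Dh(x)$. For $0<\tau\le t-s$, the vector $v_\tau:=(sv+\tau w)/(s+\tau)$ lies in $K$, and $x_0+(s+\tau)v_\tau=x+\tau w$. By minimality and $Dh(x)w=0$,
\[
0\le\varphi(s+\tau,v_\tau)-\varphi(s,v)\le|h(x+\tau w)-h(x)|-\eta\tau=o(\tau)-\eta\tau .
\]
This is false for small $\tau>0$.
\end{proof}

\section{Tangent and linearized cones}\label{section:cones}

Let $x_0\in\F$, and let $I(x_0):=\{i\in I\mid h_i(x_0)=0\}$. As in \cite{BLR}, the \emph{tangent cone} $T_\F(x_0)$ consists of those $d\in E$ for which there is a function $r$ with $\|r(t)\|/t\to0$ as $t\downarrow0$ and $x_0+td+r(t)\in\F$ for all small $t>0$. The \emph{linearized cone} is
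\[
\Gamma_\F(x_0):=\{d\in E\mid Dh_i(x_0)d=0,\ i\in I_0,\quad Dh_i(x_0)d\le0,\ i\in I(x_0)\}.
\]
For $d\in\Gamma_\F(x_0)$ we write
\[
J(d):=I_0\cup\{i\in I(x_0)\mid Dh_i(x_0)d=0\}.
\]

\begin{definition}[\cite{BLR,MS1}]\label{def:rcrcq}
The \emph{relaxed constant rank constraint qualification} (RCRCQ) holds for $\F$ at $x_0$ if $(h_i)_{i\in J}$ satisfies CRC at $x_0$ whenever $I_0\subset J\subset I_0\cup I(x_0)$.
\end{definition}

For $C^1$ functions on a Banach space, the following is \cite[Theorem 5.4]{BLR}.

\begin{theorem}\label{theorem:main}
Let $E$ be a normed space and let $\F$ be given by \eqref{set:F}. Suppose that \eqref{H} and RCRCQ hold at $x_0\in\F$. Then
\[
T_\F(x_0)=\Gamma_\F(x_0).
\]
Moreover, for every $d$ in this cone there is $r:(0,1)\to E$, with $\|r(t)\|/t\to0$ as $t\downarrow0$, such that for all small $t>0$
\begin{align}
h_i(x_0+td+r(t))&=0,\qquad i\in J(d),\label{eq:equal}\\
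h_\ell(x_0+td+r(t))&<0,\qquad \ell\in I\setminus J(d).\label{eq:strict}
\end{align}
Finally, $d\in\ker Dh_i(x_0)$ for every $i\in J(d)$, and for all small $t>0$
\begin{equation}\label{eq:rank}
\rank\{Dh_i(x_0+td+r(t)),\ i\in J(d)\}=\rank\{Dh_i(x_0),\ i\in J(d)\}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:expansion}, for any $d\in E$, any $r(t)=o(t)$ and every $i$,
\begin{equation}\label{eq:first_order}
h_i(x_0+td+r(t))=h_i(x_0)+t\,Dh_i(x_0)d+o(t).
\end{equation}
Applied to $i\in I_0\cup I(x_0)$, this gives $T_\F(x_0)\subset\Gamma_\F(x_0)$.

Conversely, let $d\in\Gamma_\F(x_0)$, $h:=(h_i)_{i\in J(d)}$ and $A:=Dh(x_0)$. By the definition of $J(d)$ we have $h(x_0)=0$ and $Ad=0$, and by RCRCQ the map $h$ satisfies CRC at $x_0$. Take $Z$, $K$ and $V$ from Lemma \ref{lemma:kernel}, with $V$ open. The set $K$ is compact and convex, and $x_0+[0,t]K\subset V$ for small $t>0$. For each such $t$, Lemma \ref{lemma:zero} gives $z(t)\in Z$ with $\|z(t)\|\le1$ and
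\[
0=h\bigl(x_0+t(d+z(t))\bigr)=t\,Az(t)+o(t),
\]
where the second equality is \eqref{eq:expansion}. Thus $Az(t)\to0$. Since $A$ is bounded below on $Z$, also $z(t)\to0$. Put $r(t):=tz(t)$ for these $t$, and $r(t):=0$ for all other $t\in(0,1)$. Then $r(t)=o(t)$ and \eqref{eq:equal} holds.

If $\ell\in I\setminus J(d)$, then either $h_\ell(x_0)<0$, or $h_\ell(x_0)=0$ and $Dh_\ell(x_0)d<0$. In both cases \eqref{eq:first_order} gives \eqref{eq:strict}. Hence $d\in T_\F(x_0)$. The last two assertions follow from $Ad=0$ and from CRC, because $x_0+td+r(t)\to x_0$.
\end{proof}

\begin{remark}
For a given $d$, the proof uses CRC only for the index set $J(d)$, which may be empty or of rank zero. The correction $r$ takes its values in the finite-dimensional space $Z$. As in \cite{BLR}, no smoothness of $r$ is asserted, whereas \cite{RS} obtains a $C^2$ arc from $C^2$ data.
\end{remark}

The next example shows that Theorem \ref{theorem:main} covers sets for which the conclusion of the rank theorem is false.

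\begin{example}
Let $\gamma(s):=s^2\sin(1/s)$, $\gamma(0):=0$, and $g(s):=\sum_{j\ge1}2^{-j}\gamma(s-1/j)$. Since $|\gamma'|\le3$, the series may be differentiated term by term, and the differentiated series converges uniformly. So $g'$ is continuous at $0$ and discontinuous at every point $1/j$. On $\R^2$ take the equality constraints $h_1(s,y):=y-g(s)$ and $h_2:=h_1^2$. Their rank is $1$ everywhere, and \eqref{H} holds at $x_0:=(0,g(0))$, so Theorem \ref{theorem:main} applies. However, $\F$ is the graph of $g$, which is not a $C^1$ submanifold in any neighbourhood of $x_0$.
\end{example}

\section{RCRCQ and Lagrange multipliers}\label{section:multipliers}

The multiplier rule \cite[Proposition 7.1]{BLR} now follows in the usual way from the Farkas lemma, which we use in this form. If $a_0,\dots,a_p$ are linear functionals on a real vector space, and $a_0(d)\ge0$ whenever $a_1(d),\dots,a_p(d)\le0$, then $a_0+\sum_{j=1}^p\mu_ja_j=0$ for some $\mu_j\ge0$. Factoring out the common kernel of the functionals reduces this to the classical finite-dimensional statement.

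\begin{proposition}
Under the assumptions of Theorem \ref{theorem:main}, let $h_0:E\to\R$ be differentiable at $x_0$ and have a local minimum on $\F$ at $x_0$. Then there are real numbers $\lambda_i$, $i\in I_0\cup I$, such that
\[
Dh_0(x_0)+\sum_{i\in I_0\cup I}\lambda_iDh_i(x_0)=0,
\qquad \lambda_i\ge0\ \text{ and }\ \lambda_ih_i(x_0)=0\ \text{ for } i\in I .
\]
\end{proposition}

\begin{proof}
Let $d\in\Gamma_\F(x_0)$ and take $r$ from Theorem \ref{theorem:main}. For small $t>0$,
\[
0\le h_0(x_0+td+r(t))-h_0(x_0)=t\,Dh_0(x_0)d+o(t),
\]
so $Dh_0(x_0)d\ge0$. Apply the Farkas lemma to $a_0:=Dh_0(x_0)$ and the functionals $\pm Dh_i(x_0)$, $i\in I_0$, and $Dh_i(x_0)$, $i\in I(x_0)$. Set $\lambda_i:=0$ for $i\in I\setminus I(x_0)$.
\end{proof}

\end{document}
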